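# A Speed Limit for Social Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social sampling, agents learn the histogram of their initial opinions by broadcasting independent draws from their current estimates. Sarwate and Javidi obtained squared error $O(1/t)$ on a fixed network. This paper determines the best exponent in a bound $O(t^{-\alpha})$ that holds throughout the run with a constant independent of the network size. The opinions are i.i.d. on a fixed alphabet, the graphs are static with volume growth of dimension $D$, and the error is the squared $L^p$ norm over agents and randomness, $p\ge2$. Over all protocols, with arbitrary memory and computation, the supremum of achievable exponents is
$$\min\Big\{1,\ \frac{pD}{p(D+1)-2D}\Big\}.$$
The rate $1/t$ therefore survives, up to logarithms, exactly when $p\le 2D$. On tori, an anonymous urn protocol attains the limiting exponent $D/(D+1)$ for all $p$ at once, up to a logarithm. The two original decreasing-step rules cannot exceed $D/(D+2)$ there, for $p\ge\max\{2,2D-4\}$.

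## I. Introduction

Sarwate and Javidi [1] introduced a model of learning in which each agent keeps an estimate of the distribution of opinions in its network. In each round it tells its neighbors one opinion drawn from that estimate. They gave a linear rule under which all estimates converge to the true histogram, and a bound of order $1/t$ on the squared error. The constant in that bound depends on the network, and they explored this dependence by simulation.

A bound of order $1/t$ with a constant independent of the network size would mean that talking to one's neighbors is as good as polling a new random person in every round. We ask whether any social sampling protocol can offer this. Distance is no obstacle, since at least $t$ opinions lie within $t$ hops of every agent in a large connected network.

The obstacle is that the estimate is also the input to the communication channel. When all estimates are within squared distance $\epsilon$ of the truth, all messages have nearly the same law, and information advances only about $\epsilon$ hops per round. In dimension $D$, an agent can then draw on about $(\epsilon t)^D$ opinions by time $t$. It needs $1/\epsilon$ of them, which suggests $\epsilon\gtrsim t^{-D/(D+1)}$. A protocol may evade this reasoning by letting a few inaccurate agents act as fast relays. How much it gains depends on how heavily large errors are penalized, that is, on the moment $p$.

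We make this precise for i.i.d. opinions on static graphs.

- Theorem 1 is a lower bound for every protocol on every bounded-degree graph.
- Theorem 2 shows that it gives the optimal exponent, capped at 1, on every family of graphs of dimension $D$. That exponent depends only on $p$ and the volume growth, and not on the mixing time.
- Theorems 3 and 4 compare a simple new protocol with the rules of [1] on tori.

For two-dimensional tori the exponents are as follows, with logarithmic factors ignored.

| Protocol | $2\le p\le4$ | $p>4$ |
|---|---|---|
| Decreasing-step rules of [1] | at most $1/2$ | at most $1/2$ |
| Moving urns | at least $2/3$ | at least $2/3$ |
| Best possible | $1$ | $2p/(3p-4)$ |

### Related work

Liu, He and Fang [2] extended the analysis of [1] to random directed networks and proved asymptotic normality, with the network size fixed. For averaging over links with additive noise, Rajagopal and Wainwright [3] related the asymptotic error to the Laplacian spectrum, and Noorshams and Wainwright [4] reduced the dependence on the graph to its diameter. Xu and Raginsky [5] proved lower bounds on computation time over noisy links. In [3]–[5] the channels are given in advance. Here, demanding a more accurate answer makes the channels worse.

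Size-independent rates for i.i.d. data were studied by Berthier, Bach and Gaillard [6]. With noiseless real messages on $\mathbb Z^D$, their accelerated gossip improves the squared error from order $t^{-D/2}$ to $t^{-D}$. We ask the corresponding question for social sampling.

Our lower bound adapts the information percolation method of Evans and Schulman [7], in the recursive form of Polyanskiy and Wu [8], with the $\chi^2$ information used by Abbe and Boix-Adserà [9]. It is known that information crosses a line of very noisy binary channels at a speed quadratic in their bias [10]. Data processing under moment constraints has been studied for additive noise channels [11]. In our setting the contraction coefficients are chosen adaptively by the agents and are controlled only through a moment averaged over the network. The new step is to truncate them and charge the truncation error only to the boundary of a growing random set. This produces the threshold $p=2D$.

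The constructions borrow hierarchical averaging (see, e.g., [12]), Christ's dyadic cubes [13], and acceleration by directed motion [14].

## II. Model and Algorithms

Write $[n]=\{1,\dots,n\}$, let $\mathbf e_m$ be the $m$-th elementary vector of $\mathbb R^M$, and let $\|\cdot\|$ be the Euclidean norm. The uniform distribution on $[M]$ is $u$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on time or on the network size.

We use the following consequence of Pinelis's inequality [15]. If $Z_k$ are martingale differences in a Euclidean space, with $\|Z_k\|\le a_k$ for constants $a_k$, then
$$\Big(\mathbb E\big\|\textstyle\sum_k Z_k\big\|^p\Big)^{2/p}\le Cp\sum_k a_k^2\qquad(p\ge2),\tag{1}$$
where $C$ is universal.

### A. Problem setup

There are $n\ge2$ agents on a fixed connected undirected graph of maximum degree $d$. Let $\mathcal N_i$ be the set of neighbors of $i$. Let $B(S,r)$ be the set of agents within distance $r$ of $S$, and put $\partial S=B(S,1)\setminus S$ and $v(r)=\max_i|B(i,r)|$.

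Agent $i$ holds an opinion $X_i\in[M]$, where $M\ge2$ is fixed. As in the simulations of [1], the opinions are i.i.d. from an unknown law $\mu$. The target is $\Pi=\frac1n\sum_i\mathbf e_{X_i}$. At time $t=0,1,\dots$ agent $i$ has an estimate $Q_i(t)$, a probability vector on $[M]$. For $p\ge2$ the error is
$$\mathcal E_p(t)=\sup_\mu\Big(\frac1n\sum_{i=1}^n\mathbb E\|Q_i(t)-\Pi\|^p\Big)^{2/p}.$$
For $p=2$ this is the worst case over $\mu$ of the mean squared error per node used in [1].

### B. Social sampling protocols

At time $t$ agent $i$ broadcasts $Y_i(t)\in\mathcal Y=\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_M\}$, where $\mathbf 0$ means silence. Its *view* at time $t$ consists of $X_i$, all earlier messages sent by itself or its neighbors, and a random seed drawn at the start independently of the opinions.

A protocol specifies $Q_i(t)$ and a law $P_i(t)$ on $\mathcal Y$ as functions of the view. These functions may depend arbitrarily on $i$, $t$ and the graph. Given the entire past, the messages $Y_i(t)$ are drawn independently from the laws $P_i(t)$. We identify $m$ with $\mathbf e_m$ and impose one restriction.

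**Condition 1 (Sampling from the estimate).** There is a $t_0$ such that, for $t\ge t_0$, we have $P_i(t)=Q_i(t)$ whenever every entry of $Q_i(t)$ is at least $1/(2M)$.

This permits the censoring of rare opinions used in [1]. Both of our constructions have $P_i(t)=Q_i(t)$ at all times.

**Condition 2 (Dimension $D$).** The graphs form a family of unbounded size, and there are constants $K,D\ge1$ such that
$$K^{-1}r^D\le|B(i,r)|\le Kr^D$$
for every graph, every agent $i$, and every $r$ between 1 and the diameter.

Grids and tori satisfy this condition, and $D$ need not be an integer. The degrees are at most $K$. The lower bound extends to $0<r<1$, and the upper bound extends to all $r\ge1$.

A choice of protocol for each graph in a family *achieves exponent $\alpha$* if Condition 1 holds with a common $t_0$ and there is a constant $A$, independent of the graph, such that
$$\mathcal E_p(t)\le A(t+1)^{-\alpha}\qquad\text{for all }0\le t<n.\tag{2}$$

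### C. Example algorithms

*1) Averaging and censored exchange.* These are the two decreasing-step rules of [1], with constant weights absorbed into the step size $\delta_t$. Both start from $Q_i(0)=\mathbf e_{X_i}$. The first uses $P_i(t)=Q_i(t)$ and
$$Q_i(t+1)=Q_i(t)+\delta_t\sum_{j\in\mathcal N_i}\big(Y_j(t)-Q_i(t)\big).\tag{3}$$
In the second, an agent that draws an opinion of mass less than $d\delta_t$ stays silent, and
$$Q_i(t+1)=Q_i(t)+\delta_t\sum_{j\in\mathcal N_i}\big(Y_j(t)-Y_i(t)\big)\mathbf 1\{Y_i(t)\ne\mathbf 0,\ Y_j(t)\ne\mathbf 0\}.\tag{4}$$

*2) Moving urns.* The graph is the torus $\mathbb Z_N^D$, $N\ge3$, with unit vectors $z_0,\dots,z_{D-1}$. Define
$$L_0=1,\qquad L_k=L_0+\dots+L_{k-1}+\lceil2^{3k/4}\rceil,$$
so that $L_k\asymp2^k$. Each agent has an urn of tokens labeled by opinions, initially one token labeled $X_i$. Its estimate is the distribution of labels in the urn.

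Phase $\ell=kD+r$, where $0\le r<D$, begins with $2^\ell$ tokens in every urn. Each agent $i$ does the following.

1. It sets aside a copy of its urn.
2. In each of the next $2^\ell L_k$ rounds, it draws a uniformly random token from the urn and announces its label. It then relabels that token with the opinion announced by agent $i-z_r$.
3. It pours the copy into the urn.

The agents need a common clock and orientation, but no identifiers and no knowledge of $N$.

*3) Sparse relays.* Each agent holds a base estimate $Z_i$ and ordinarily uses $Q_i=Z_i$. To send the bit 1 at amplitude $a\in(0,1]$, it uses the estimate $(1-a)Z_i+a\mathbf e_1$ for $h$ rounds and then $(1-a)Z_i+a\mathbf e_2$ for $h$ rounds. To send 0, it reverses the order.

A neighbor decodes by comparing the numbers of messages $\mathbf e_1$ in the two halves. Their difference has mean $\pm ah$ whatever $Z_i$ is. By Hoeffding's inequality, conditionally on the past,
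$$\mathbb P(\text{decoding error})\le e^{-a^2h}.\tag{5}$$
These bits carry opinion counts up and down a hierarchy of cells. Longer routes use larger amplitudes, but there are fewer of them. The schedule depends on the graph and on $p$, and is given in the proof of Theorem 2.

## III. Analysis

### A. The information in one sample

Let $\Theta$ be uniform on $\{-1,1\}$. For a $\sigma$-algebra $\mathcal A$, put
$$I(\mathcal A)=\mathbb E\big[\mathbb E[\Theta\mid\mathcal A]^2\big].$$
This quantity increases with $\mathcal A$, and $1-I(\mathcal A)$ is the least mean squared error of an $\mathcal A$-measurable estimate of $\Theta$.

The first lemma says that a sample from a nearly uniform estimate passes on only a small fraction of what the sender knows.

**Lemma 1.** Let $\mathcal A\subseteq\mathcal B$. Let $Q$ and $P$ be $\mathcal B$-measurable laws on $[M]$ and $\mathcal Y$, and suppose that $Y$ has conditional law $P$ given $\mathcal B$ and $\Theta$. Put $\rho=4M^2\|Q-u\|^2$ and assume that $P=Q$ on $\{\rho\le1\}$. Then for $0\le\eta\le1$,
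$$I(\mathcal A\vee\sigma(Y))\le(1-\eta)I(\mathcal A)+\eta I(\mathcal B)+17\,\mathbb E[\rho\mathbf 1\{\rho>\eta\}].$$

*Proof.* Let $\xi=\mathbb E[\Theta\mid\mathcal B]-\mathbb E[\Theta\mid\mathcal A]$. Then $|\xi|\le2$, $\mathbb E[\xi\mid\mathcal A]=0$, and $\mathbb E\xi^2=I(\mathcal B)-I(\mathcal A)$. Since $Y$ is independent of $\Theta$ given $\mathcal B$,
$$\mathbb E[\Theta\mid\mathcal A,Y]-\mathbb E[\Theta\mid\mathcal A]=\mathbb E[\xi\mid\mathcal A,Y]=g_Y$$
for some $\mathcal A$-measurable variables $g_y$ with $|g_y|\le2$. Set $u_{\mathbf 0}=0$. The gain $\Gamma=I(\mathcal A\vee\sigma(Y))-I(\mathcal A)$ satisfies
$$\Gamma=\mathbb E\sum_yg_y^2P_y=\mathbb E[\xi g_Y]=\mathbb E\Big[\xi\sum_yg_y(P_y-u_y)\Big].$$
On $\{\rho>1\}$ the last integrand is at most 8. On $\{\rho\le1\}$ we have $P=Q$ with all $M$ entries at least $1/(2M)$, so
$$\Big(\sum_yg_y(P_y-u_y)\Big)^2\le2M\|Q-u\|^2\sum_yg_y^2P_y\le\frac\rho4\sum_yg_y^2P_y.$$
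Cauchy–Schwarz gives $\Gamma\le(\Gamma\,\mathbb E[\xi^2\rho]/4)^{1/2}+8\,\mathbb P(\rho>1)$, and hence
$$\Gamma\le\tfrac14\mathbb E[\xi^2\rho]+16\,\mathbb P(\rho>1)\le\eta\,\mathbb E\xi^2+17\,\mathbb E[\rho\mathbf 1\{\rho>\eta\}].\qquad\blacksquare$$

### B. The speed limit

Fix a protocol satisfying Condition 1 and a number $0<\Delta\le1/M$. Given $\Theta$, draw the opinions from
$$\mu^\Theta=u+\Theta\Delta(\mathbf e_1-\mathbf e_2).$$
Let $\mathcal H(S,t)$ be generated by the views at time $t$ of the agents in $S$, and put $F(S,t)=I(\mathcal H(S,t))$. For thresholds $\eta_t\in[0,1]$, define
$$\rho_j(t)=4M^2\|Q_j(t)-u\|^2,\qquad\beta_j(t)=17\,\mathbb E[\rho_j(t)\mathbf 1\{\rho_j(t)>\eta_t\}].$$

**Lemma 2.** For every nonempty $S$ and every $t$,
$$F(S,t)\le4M\Delta^2|B(S,t)|.\tag{6}$$
If $t\ge t_0$ and the random set $O$ contains each element of $\partial S$ independently with probability $\eta_t$, then
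$$F(S,t+1)\le\mathbb E\,F(S\cup O,t)+\sum_{j\in\partial S}\beta_j(t).\tag{7}$$

*Proof.* Generate each message with its own independent uniform variable. The views in $\mathcal H(S,t)$ are then functions of the opinions in $B(S,t)$ and of independent randomness. Let $f_\pm$ be the two joint laws of those opinions. Then
$$F(S,t)\le\sum_x\frac{(f_+(x)-f_-(x))^2}{2(f_+(x)+f_-(x))}\le\sum_x\big(\sqrt{f_+(x)}-\sqrt{f_-(x)}\big)^2.$$
Squared Hellinger distance is subadditive over products, and one opinion contributes at most $4M\Delta^2$. This proves (6).

For (7), write $G(S',E)=I\big(\mathcal H(S',t)\vee\sigma(Y_j(t):j\in E)\big)$. The laws of the new messages from $S$ are $\mathcal H(S,t)$-measurable, so these messages add no information. Thus $F(S,t+1)=G(S,\partial S)$.

For $j\in E$, apply Lemma 1 to $Y_j(t)$. Take $\mathcal A$ to be the $\sigma$-algebra defining $G(S',E\setminus\{j\})$, and obtain $\mathcal B$ by adding the view of $j$. This gives
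$$G(S',E)\le(1-\eta_t)\,G(S',E\setminus\{j\})+\eta_t\,G(S'\cup\{j\},E\setminus\{j\})+\beta_j(t).$$
Removing the elements of $\partial S$ one at a time proves (7). ∎

Iterating (7) grows a random set backward in time. The next lemma bounds its size and the errors collected on its boundary.

**Lemma 3.** Let $\min\{t_0,T\}\le t_1\le T$, and suppose that $\eta_t\le1/2$ for $t_1\le t<T$. If $R>0$ and $R\ge t_1+2\sum_{t=t_1}^{T-1}\eta_t$, then
$$\frac1n\sum_iF(\{i\},T)\le2v(12dR)\Big[4M\Delta^2+\frac1R\sum_{t=t_1}^{T-1}\frac1n\sum_j\beta_j(t)\Big].$$

*Proof.* Let $\mathcal C_i(s)$ be the continuous-time growth process that starts at $\{i\}$ and absorbs each vertex of its boundary at rate 1. Let $U$ be independent and uniform on $[0,R]$, and put
$$s_t=U+2\sum_{r=t}^{T-1}\eta_r\le2R.$$
In time $2\eta_t$, the vertices of the current boundary are absorbed independently, each with probability $1-e^{-2\eta_t}\ge\eta_t$. Since $F$ increases with its set argument, (7) gives
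$$\mathbb E F(\mathcal C_i(s_{t+1}),t+1)\le\mathbb E F(\mathcal C_i(s_t),t)+\sum_j\mathbb P\big(j\in\partial\mathcal C_i(s_{t+1})\big)\beta_j(t).$$
The random offset $U$ lets us bound the boundary probabilities uniformly in $t$:
$$\mathbb P\big(j\in\partial\mathcal C_i(s_{t+1})\big)\le\frac1R\int_0^{2R}\mathbb P\big(j\in\partial\mathcal C_i(s)\big)\,ds\le\frac1R\,\mathbb P\big(j\in\mathcal C_i(2R)\big).$$
Sum over $t$, use $i\in\mathcal C_i(s_T)$, and apply (6) at time $t_1$. We obtain
$$F(\{i\},T)\le4M\Delta^2\,\mathbb E|B(\mathcal C_i(2R),t_1)|+\frac1R\sum_j\mathbb P\big(j\in\mathcal C_i(2R)\big)\sum_{t=t_1}^{T-1}\beta_j(t).\tag{8}$$

Give each vertex an independent exponential waiting time of mean 1. If $j\in\mathcal C_i(2R)$, then the waiting times after $i$ along some self-avoiding path from $i$ to $j$ sum to at most $2R$. For a path of length $k$, this has probability at most $(2R)^k/k!$. At most $d^k$ such paths start at a given vertex, and at most $d^k$ end there. Moreover,
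$$\sum_{k>11dR}\frac{(2dR)^k}{k!}\le\sum_{k\ge1}\Big(\frac{2e}{11}\Big)^k\le1.$$
It follows that
$$\sum_i\mathbb P\big(j\in\mathcal C_i(2R)\big)\le v(11dR)+1,\qquad\mathbb E|B(\mathcal C_i(2R),t_1)|\le v(11dR+t_1)+v(t_1).$$
Both bounds are at most $2v(12dR)$. Averaging (8) over $i$ completes the proof. ∎

**Theorem 1 (Speed limit).** Suppose Condition 1 holds, $p\ge2$ and $T\ge1$. Let $\epsilon_0\ge\epsilon_1\ge\dots\ge\epsilon_T\ge1/n$ with $\epsilon_0\ge1$, and assume that $\mathcal E_p(t)\le\epsilon_t$ for all $t\le T$. Then
$$\epsilon_T\cdot v\Big(C\,\epsilon_T^{-2/p}\sum_{t<T}\epsilon_t\Big)\ge c,\tag{9}$$
where $c$ and $C$ depend only on $p$, $M$, $d$ and $t_0$.

*Proof.* By (1), $(\mathbb E\|\Pi-\mu\|^p)^{2/p}\le Cp/n$. So there is a constant $C_1\ge1$ such that, for every $\mu$ and $t\le T$,
$$\Big(\frac1n\sum_i\mathbb E\|Q_i(t)-\mu\|^p\Big)^{1/p}\le C_1\sqrt{\epsilon_t}.$$
Take $\Delta=C_1\sqrt{\epsilon_T}$. If $\Delta>1/M$, then (9) holds because $v\ge1$. Otherwise, let agent $i$ estimate $\Theta$ by $(Q_{i,1}(T)-Q_{i,2}(T))/(2\Delta)$. Its squared error is at most $\|Q_i(T)-\mu^\Theta\|^2/(2\Delta^2)$, so
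$$\frac1n\sum_iF(\{i\},T)\ge\frac12.\tag{10}$$
Also $\|\mu^\Theta-u\|\le\sqrt2\,C_1\sqrt{\epsilon_t}$. For a constant $C_2$ we therefore have
$$\frac1n\sum_j\mathbb E\rho_j(t)^{p/2}\le(C_2\epsilon_t)^{p/2}.\tag{11}$$

Put $\eta_t=C_2\epsilon_t\epsilon_T^{-2/p}$, a nonincreasing sequence. Let $t_1$ be the first $t$ with $t_0\le t<T$ and $\eta_t\le1/2$, or $t_1=T$ if there is none. Then $t_1\le t_0+2\sum_{t<t_1}\eta_t$, so Lemma 3 applies with
$$R=t_0+2\sum_{t<T}\eta_t\le C\epsilon_T^{-2/p}\sum_{t<T}\epsilon_t.$$
The last inequality uses $\epsilon_T\le1\le\epsilon_0$. For $t_1\le t<T$, (11) gives
$$\frac1n\sum_j\beta_j(t)\le17\eta_t^{1-p/2}(C_2\epsilon_t)^{p/2}=17\eta_t\epsilon_T.$$
Lemma 3 and (10) now give $\frac12\le2v(12dR)(4MC_1^2+9)\epsilon_T$. ∎

### C. Rate of convergence

**Theorem 2 (Optimal exponent).** Suppose Condition 2 holds and $p\ge2$. Let
$$\alpha^*=\begin{cases}1,&p\le2D,\\[1mm] \dfrac{pD}{p(D+1)-2D},&p>2D.\end{cases}$$
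No choice of protocols achieves an exponent greater than $\alpha^*$. Sparse relays satisfy
$$\mathcal E_p(t)\le C\Big(\frac{\log^3t}{t}\Big)^{\alpha^*}\qquad\text{for all }t\ge2,$$
where $C$ depends only on $p$, $M$, $K$ and $D$.

*Proof of impossibility.* Assume (2) with $A\ge1$, and put $\epsilon_t=A(t+1)^{-\alpha}$.

Suppose first that $0<\alpha<1$. Theorem 1 with $T=n-1$ gives
$$n^{-\alpha}\,n^{D(2\alpha/p+1-\alpha)}\ge c.$$
Letting $n\to\infty$ shows that $\alpha\le pD/(p(D+1)-2D)$. Achieving an exponent implies achieving every smaller one, so this settles the case $p>2D$.

It remains to exclude $\alpha>1$. Fix $t_1\ge t_0$ and a large $T$, and choose a graph with $n>\max\{T,1/\epsilon_T\}$. Apply (7) with $S=\{i\}$ and $\eta_t=0$ for $t_1\le t<T$, and then apply (6). Together with (10) and (11), this gives
$$\frac12\le4MC_1^2\epsilon_T\,v(t_1)+17dC_2\sum_{t\ge t_1}\epsilon_t.$$
The second term is below $1/4$ if $t_1$ is large. Letting $T\to\infty$ gives a contradiction.

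*Proof of achievability.* Write $\alpha=\alpha^*$.

*Cells and routes.* Let $V_0=[n]$, and let $V_\ell$ be a maximal subset of $V_{\ell-1}$ with pairwise distances at least $8^\ell$. Stop at the first level $k_{\max}$ for which $8^{k_{\max}}$ exceeds the diameter. That level has one point.

Give each point of $V_{\ell-1}$ a nearest point of $V_\ell$ as its parent. A shortest path to the parent is a *level-$\ell$ route*, and it has length less than $8^\ell$. The level-$k$ *cell* of $x\in V_k$ is the set of its descendants in $V_0$.

This cell is contained in $B(x,2\cdot8^k)$, and it contains $B(x,8^k/4)$. For the second inclusion with $k\ge1$, note that the level-$(k-1)$ ancestor of an agent in the smaller ball is within $8^k/4+8^k/7<8^k/2$ of $x$. That ancestor must have $x$ as its parent.

The balls of radius $8^{\ell-1}/3$ around the points of $V_{\ell-1}$ are disjoint. Condition 2 therefore gives
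$$|V_{\ell-1}|\le Cn8^{-\ell D}.\tag{12}$$
Two level-$\ell$ routes can meet only if their starting points are within $2\cdot8^\ell$. By the same packing argument, each route meets a bounded number of others of its level. So the routes of each level can be colored with a constant number $\chi$ of colors, with routes of one color vertex-disjoint.

*Schedule.* Epoch $m$ consists of the rounds $2^m\le t<2^{m+1}$. Put $\tau=2^m/(C_0m^3)$, where $C_0$ is a large constant chosen below. Let $m_0$ be such that $\tau\ge1$ for all $m\ge m_0$. Initially $Z_i=\mathbf e_{X_i}$, and no bits are sent before epoch $m_0$.

In epoch $m\ge m_0$, let $k\le k_{\max}$ be the largest integer with $8^k\le\tau^{\alpha/D}$. Then $k\le m$ and each level-$k$ cell has at most $C2^m$ agents. A vector of opinion counts from such a cell fits in $b\le Cm$ bits.

Going up through levels $1,\dots,k$, each point sends the counts of its cell to its parent, which adds them. Going down, the counts of each level-$k$ cell are forwarded to all its members. Each direction, level and color has its own slot of $\lfloor2^m/(2m\chi)\rfloor$ rounds. Within a slot, the $b$ bits are passed along each route one hop at a time, using
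$$a_\ell=(8^\ell/\tau)^{1/2}\le1,\qquad h_\ell=\big\lceil(p+3)m/a_\ell^2\big\rceil.$$
A route takes at most $8^\ell\cdot b\cdot2h_\ell\le4(p+3)bm\tau$ rounds. This fits in its slot if $C_0$ is large enough.

At the end of the epoch, each agent normalizes the counts it received and takes the result as its new $Z_i$. It takes $u$ if the received counts are all zero.

*Error of the base estimates.* At most $Cm4^m$ bits are sent on the routes belonging to one level-$k$ cell. By (5), all are decoded correctly except with probability $Cm4^me^{-(p+3)m}\le C2^{-pm}$. When they are, $Z_i$ is the histogram of the cell.

If $k=k_{\max}$, that histogram is $\Pi$. Otherwise the cell has at least $c8^{kD}\ge c\tau^\alpha$ agents, and we apply (1) to its histogram and to $\Pi$. In both cases the new base estimate satisfies
$$\mathbb E\|Z_i-\Pi\|^p\le C\tau^{-\alpha p/2}.$$

*Error caused by signaling.* In any round of a level-$\ell$ slot, at most one agent per route is sending. By (12),
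$$\frac1n\sum_i\|Q_i(t)-Z_i\|^p\le C8^{-\ell D}a_\ell^p=C\tau^{-p/2}8^{\ell(p/2-D)}.$$
If $p\le2D$, this is at most $C\tau^{-p/2}$. If $p>2D$, it is at most
$$C\tau^{-p/2+(\alpha/D)(p/2-D)}=C\tau^{-\alpha p/2},$$
by the definition of $\alpha^*$.

The values of $\tau$ in consecutive epochs are comparable, and $\tau\asymp t/\log^3t$. The triangle inequality proves the bound after epoch $m_0$. The bounded number of earlier rounds is absorbed in $C$. ∎

Theorem 1 also shows how large the constant in any $O(1/t)$ bound must be above the critical moment.

**Corollary 1.** Suppose Conditions 1 and 2 hold and $p>2D$. If $A\ge1$ and $\mathcal E_p(t)\le A/(t+1)$ for all $t\ge0$ on a graph with $n$ agents, then
$$A\ge c\,n^{1/D-2/p}/\log n.$$

*Proof.* We may assume $A\le n$. Apply Theorem 1 with $\epsilon_t=A/(t+1)$ and $T+1=\lfloor An\rfloor$, so that $1/n\le\epsilon_T\le2/n$. It gives $n^{-1}(n^{2/p}A\log n)^D\ge c$. ∎

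### D. Example algorithms revisited

As $p\to\infty$, the optimal exponent decreases to $D/(D+1)$. No protocol can therefore achieve a larger exponent for every $p$. Moving urns reach this limit without coding.

**Theorem 3 (Moving urns).** On $\mathbb Z_N^D$, for all $p\ge2$ and $2\le t\le n$, the urn protocol satisfies
$$\mathcal E_p(t)\le Cp\,t^{-D/(D+1)}\log t.$$
The constant $C$ depends only on $D$, and in particular not on $M$.

*Proof.* Suppose $t$ lies in phase $\ell$, and let $k=\lfloor\ell/D\rfloor$. Then $t\asymp2^{k(D+1)}$, so $2^\ell\asymp t^{D/(D+1)}$. Since $t\le n$, we also have $2^k\le CN$.

Let $\mathbf Q$ and $\mathbf Y$ be the matrices with rows $Q_i$ and $Y_i$, and let $S_r$ be the shift $(S_rf)_i=f_{i-z_r}$. Within phase $l=jD+r$,
$$\mathbf Q(s+1)=W_l\mathbf Q(s)+2^{-l}(S_r-\mathrm{Id})\big(\mathbf Y(s)-\mathbf Q(s)\big),\qquad W_l=\mathrm{Id}+2^{-l}(S_r-\mathrm{Id}).\tag{13}$$
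At the end of the phase, the state is averaged with its value at the start. The mean effect of the phase is thus the stochastic matrix $H_l=\frac12(\mathrm{Id}+W_l^{2^lL_j})$. We claim that
$$\text{every entry of }H_lH_{l+1}\cdots H_{\ell-1}\text{ is at most }C2^{-(\ell-l)}.\tag{14}$$

Fix a direction $r$. The matrix $H_{jD+r}$ describes a displacement of $b_j\Lambda_j$ steps along that axis, where $b_j$ is a fair bit and $\Lambda_j$ is binomial with mean $L_j$. Take all these variables independent, for $0\le j\le k$.

Call $j$ *bad* if $\Lambda_j\le\Lambda_0+\dots+\Lambda_{j-1}$. The difference between the two sides has mean at least $2^{3j/4}$ and variance at most $C2^j$. By Bernstein's inequality, $j$ is bad with probability at most $\exp(-c2^{j/2})$. The number $\nu$ of bad indices therefore satisfies
$$\mathbb E4^\nu\le1+\sum_j4^{j+1}\exp(-c2^{j/2})\le C.$$

Let $\mathcal J\subseteq\{0,\dots,k\}$. Condition on all the $\Lambda_j$ and on the bits at bad indices. Different choices of the other bits in $\mathcal J$ give different integers $\sum_{j\in\mathcal J}b_j\Lambda_j$. At most $1+\sum_j\Lambda_j/N$ of these lie in one residue class modulo $N$. By Cauchy–Schwarz and $2^k\le CN$, every residue has probability at most
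$$2^{-|\mathcal J|}\,\mathbb E\Big[2^\nu\Big(1+\sum_j\Lambda_j/N\Big)\Big]\le C2^{-|\mathcal J|}.$$
Multiplying over the $D$ independent directions proves (14).

Unrolling (13) expresses $Q_i(t)-\mu$ as a linear combination, with deterministic coefficients, of the vectors $\mathbf e_{X_j}-\mu$ and $Y_j(s)-Q_j(s)$. Ordered by time and then by agent, these are martingale differences of norm at most $\sqrt2$. By (14), the squared coefficients of the initial opinions sum to at most $C2^{-\ell}$.

Phase 0 has no sampling noise. For a phase $l\ge1$ in direction $r$, put $\delta=2^{-l}\le1/2$. Every row vector $f$ satisfies
$$\|fW_l\|^2=\|f\|^2-\delta(1-\delta)\|f(S_r-\mathrm{Id})\|^2,$$
and telescoping gives
$$\sum_{s\ge0}\delta^2\|fW_l^s(S_r-\mathrm{Id})\|^2\le2\delta\|f\|^2.$$
If $l<\ell$, take $f$ to be row $i$ of the mean evolution from the end of phase $l$ to time $t$. This is a probability vector, so $\|f\|^2\le C2^{-(\ell-l)}$ by (14). If $l=\ell$, take $f$ to be the $i$-th unit vector.

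In either case, the squared coefficients of the noise from phase $l$ sum to at most $C2^{-\ell}$. By (1),
$$\big(\mathbb E\|Q_i(t)-\mu\|^p\big)^{2/p}\le Cp(\ell+1)2^{-\ell}.$$
Finally, $(\mathbb E\|\Pi-\mu\|^p)^{2/p}\le Cp/n\le Cp/t$. ∎

The rules of [1] spread information diffusively, and tuning the step sizes does not make up for this.

**Theorem 4 (Averaging and censored exchange).** Consider rule (3) or (4) on the tori $\mathbb Z_N^D$. Let the step sizes be deterministic, possibly depending on $N$. Assume that $0\le d\delta_t\le1$ for all $t$ and that $d\delta_t\le1/(2M)$ for $t\ge t_0$, with $t_0$ independent of $N$. If $p\ge\max\{2,2D-4\}$, then the rule does not achieve any exponent greater than $D/(D+2)$.

*Proof.* Suppose it achieves some $\alpha$ with $D/(D+2)<\alpha<1$, and take $\mu=u$. By translation invariance and (1), for $t<n$,
$$\mathbb E\|Q_i(t)-u\|^p\le C(t+1)^{-\alpha p/2},\qquad\mathbb P(\rho_i(t)>1)\le C(t+1)^{-\alpha p/2}.\tag{15}$$
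Put $q_i(t)=Q_{i,1}(t)-1/M$ and $\sigma_t^2=\mathbb Eq_0(t)^2$. Let $\mathcal F_t$ be the past before the messages of round $t$. Then
$$\mathbb E[q_i(t+1)\mid\mathcal F_t]=q_i(t)+\delta_t\sum_{j\in\mathcal N_i}\big(q_j(t)-q_i(t)+J_{ij}(t)\big),\tag{16}$$
where $J_{ij}=-J_{ji}$ is the correction due to censoring. For rule (3), $J_{ij}=0$.

An agent is silent with probability at most $Md\delta_t$, so $|J_{ij}(t)|\le C\delta_t$. Also $J_{ij}(t)=0$ when $t\ge t_0$ and $\rho_i(t),\rho_j(t)\le1$. Hence
$$\big(\mathbb EJ_{ij}(t)^2\big)^{1/2}\le C\delta_t(t+1)^{-\alpha p/4}.\tag{17}$$

*The steps must be small.* Once $t$ exceeds a constant, (15) shows that with probability at least $1/2$ we have $\rho_j(t)\le1$ throughout $B(0,1)$. On this event, the conditional variance of $q_0(t+1)$ is at least $c\delta_t^2$. Expanding the square and using (15)–(17) gives
$$\sigma_{t+1}^2\ge\sigma_t^2-C\delta_tt^{-\alpha}+c\delta_t^2.$$
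Summing over $s\le t<2s$, where $2s<n$, gives $\sum\delta_t^2\le Cs^{-\alpha}(1+\sum\delta_t)$. Since $(\sum\delta_t)^2\le s\sum\delta_t^2$, we obtain
$$\sum_{s\le t<2s}\delta_t\le Cs^{1-\alpha},\qquad\sum_{s\le t<2s}\delta_t^2\le Cs^{1-2\alpha}.\tag{18}$$
Enlarging $C$ makes these bounds valid for small $s$ as well.

*Small steps leave the long wavelengths intact.* The variables $x_j=q_j(0)/\sigma_0$ are orthonormal. For a random variable $V$ and a frequency $\theta$ of the torus, define
$$\widehat V(\theta)=\sum_j\mathbb E[Vx_j]e^{\mathrm i\theta\cdot j}.$$
By Parseval's identity and Bessel's inequality, $\frac1n\sum_\theta|\widehat V(\theta)|^2\le\mathbb EV^2$.

Put $\phi_t=\widehat{q_0(t)}$, so that $\phi_0=\sigma_0$. Equation (16) and translation invariance give
$$\phi_{t+1}=(1-\delta_t\lambda(\theta))\phi_t+\delta_t\sum_r(1-e^{-\mathrm i\theta_r})\widehat{J_{0z_r}(t)},\qquad\lambda(\theta)=2\sum_r(1-\cos\theta_r).\tag{19}$$

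Let $T$ be the largest power of 2 below $n$. Put $w=c_0T^{-(1-\alpha)/2}$, and let $\Omega$ be the set of frequencies with $\max_r|\theta_r|\le w$. Then $|\Omega|\ge cnw^D$. By (18), a small constant $c_0$ ensures that $\lambda(\theta)\sum_{t<T}\delta_t\le1/2$ on $\Omega$. All factors $1-\delta_t\lambda(\theta)$ then lie in $[0,1]$, and the homogeneous part of (19) contributes at least $\sigma_0/2$ to $\phi_T$.

The root mean square of $\widehat{J_{0z_r}(t)}$ over $\Omega$ is at most
$$C\min\{t+1,1/w\}^{D/2}\big(\mathbb EJ_{0z_r}(t)^2\big)^{1/2}.$$
The bound with $1/w$ follows from Parseval. The bound with $t+1$ follows from Cauchy–Schwarz and Bessel, because $J_{0z_r}(t)$ depends on at most $C(t+1)^D$ initial opinions.

Set $\gamma=1-2\alpha-\alpha p/4$. By (17) and (18), the total contribution of censoring to $\phi_T$ has root mean square over $\Omega$ at most
$$Cw\sum_{s=1,2,4,\dots,T/2}s^\gamma\min\{s,1/w\}^{D/2}.\tag{20}$$
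This tends to zero as $N\to\infty$, in each of two cases.

- If $D=1$, then $\alpha>1/3$ gives $\gamma\le1-5\alpha/2<(1-\alpha)/4$. So (20) is at most $Cw^{1/2}T^{\max\{\gamma,0\}}\log T\to0$.
- If $D\ge2$, then $p\ge2D-4$ gives $\gamma+D/2<1$. Choose $\kappa\in(0,1)$ with $\kappa>\gamma+D/2$. Since $\min\{s,1/w\}^{D/2}\le s^{D/2-\kappa}w^{-\kappa}$, (20) is at most $Cw^{1-\kappa}\to0$.

For large $N$, the root mean square of $\phi_T$ over $\Omega$ is therefore at least $\sigma_0/4$. Thus
$$cT^{-D(1-\alpha)/2}\le\sigma_T^2\le CT^{-\alpha}.$$
This forces $\alpha\le D/(D+2)$, a contradiction. ∎

## IV. Discussion

On large two-dimensional tori with i.i.d. opinions, the mean squared error exponent of the rules in [1] can be at least doubled, to 1, and no further. For moments above the fourth, the rate $1/t$ is out of reach for every protocol. The cause is the defining feature of social sampling: an agent can send a strong signal only by holding an inaccurate estimate.

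The lower bounds concern protocols that are accurate throughout the run. They do not apply to a protocol judged at a single deadline, which could use inaccurate estimates to communicate freely until then. They also use the independence of the draws, both across agents and across time. On the achievability side, the relay protocol knows the graph and controls the error on average over the agents. The urn protocol controls the error of every agent, but it needs an oriented torus.

We have not determined the correct logarithmic factors, in particular at $p=2D$. We also do not know whether the exponents of Theorem 2 can be achieved by anonymous agents on an unknown graph.

## References

[1] A. D. Sarwate and T. Javidi, "Distributed learning of distributions via social sampling," *IEEE Trans. Autom. Control*, vol. 60, no. 1, pp. 34–45, 2015. arXiv:1305.4548.

[2] Q. Liu, X. He, and H. Fang, "Asymptotic properties of distributed social sampling algorithm," arXiv:1901.06162.

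[3] R. Rajagopal and M. J. Wainwright, "Network-based consensus averaging with general noisy channels," *IEEE Trans. Signal Process.*, vol. 59, no. 1, pp. 373–385, 2011.

[4] N. Noorshams and M. J. Wainwright, "Non-asymptotic analysis of an optimal algorithm for network-constrained averaging with noisy links," arXiv:1302.2129.

[5] A. Xu and M. Raginsky, "Information-theoretic lower bounds for distributed function computation," arXiv:1509.00514.

[6] R. Berthier, F. Bach, and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," arXiv:1805.08531.

[7] W. S. Evans and L. J. Schulman, "Signal propagation and noisy circuits," *IEEE Trans. Inf. Theory*, vol. 45, no. 7, 1999.

[8] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," arXiv:1508.06025.

[9] E. Abbe and E. Boix-Adserà, "An information-percolation bound for spin synchronization on general graphs," *Ann. Appl. Probab.*, vol. 30, no. 3, 2020.

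[10] Y. H. Ling and J. Scarlett, "Simple coding techniques for many-hop relaying," arXiv:2112.07120.

[11] F. P. Calmon, Y. Polyanskiy, and Y. Wu, "Strong data processing inequalities for input constrained additive noise channels," arXiv:1512.06429.

[12] M. Nokleby, W. U. Bajwa, R. Calderbank, and B. Aazhang, "Toward resource-optimal consensus over the wireless medium," arXiv:1208.3251.

[13] M. Christ, "A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral," *Colloq. Math.*, vol. 60/61, 1990.

[14] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, no. 3, 2000.

[15] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, no. 4, 1994.
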